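\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{search}{Direction search}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A conditional gradient method without min--max subproblems for multiobjective composite optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
The generalized conditional gradient method of Assun\c c\~ao, Ferreira and Prudente solves $\OO(\eps^{-2})$ min--max subproblems to find an $\eps$-Pareto critical point that is no worse than the starting point in any of the $m$ objectives. We obtain the same guarantee from $\OO(\eps^{-2}\ln^2m)$ ordinary weighted-sum subproblems, which are linear minimizations in the constrained case. A lower bound shows that the factor $\ln^2m$ cannot be reduced in general. For convex objectives, $\OO(\eps^{-1/2})$ Jacobians and $\OO(\eps^{-1})$ weighted-sum subproblems suffice, with leading constants independent of $m$.

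\section{Introduction}

In multiobjective optimization several criteria are to be made small at once, and usually no point is best for all of them. One looks instead for Pareto optimal points or, without convexity, for Pareto critical points. Minimizing a fixed weighted sum gives such a point, but some objectives may end up much worse than they were at the start. Descent methods such as \cite{FS} exclude this, at the price of a min--max subproblem in every iteration. We study how much of that price a conditional gradient method has to pay.

The problem under consideration is
\begin{equation}\label{eq:P}
\min_{x\in\R^n}F(x):=G(x)+H(x),
\end{equation}
where $F$ has components $f_j=g_j+h_j$, $j=1,\dots,m$, each $g_j$ is convex, each $h_j$ is continuously differentiable, and $\C:=\mathrm{dom}(G)$ is compact. Criticality is measured by the gap function
\begin{equation}\label{eq:theta}
\theta(x):=\min_{u\in\C}\max_{j}\big(g_j(u)-g_j(x)+\ip{\nabla h_j(x)}{u-x}\big).
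\end{equation}
Given $x^0\in\C$ and $\eps>0$, the task is to find $x\in\C$ such that
\begin{equation}\label{eq:goal}
|\theta(x)|\le\eps\qquad\text{and}\qquad f_j(x)\le f_j(x^0),\quad j=1,\dots,m.
\end{equation}

Assun\c c\~ao, Ferreira and Prudente \cite{AFP}, extending \cite{AFP21}, solve the min--max problem in \eqref{eq:theta} at every iterate. Their main complexity result \cite[Theorems 10 and 13]{AFP} gives \eqref{eq:goal} after $\OO(\eps^{-2})$ such subproblems, $\OO(m\eps^{-2})$ gradients and $\OO(\eps^{-2}|\ln\eps|)$ evaluations of $F$. For convex objectives they need $\OO(\eps^{-1})$ subproblems and Jacobians, assuming that the objective values converge \cite[Theorem 17]{AFP}. Later work treats H\"older gradients and removes the logarithm from the line search \cite{CTY}, gives faster rates under strong or uniform convexity \cite{GGM}, and studies other directions and step sizes \cite{CZTY,CZZW,GF}. Vladarean et al.\ \cite{VDJF} minimize a maximum of smooth convex functions with $\OO(\eps^{-1/2})$ Jacobians. Their accuracy refers to function values, and an error $\eps$ there only guarantees a gap of order $\sqrt\eps$.

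All these methods keep a min--max subproblem. The subproblem of the scalar method is instead
\begin{equation}\label{eq:oracle}
\min_{u\in\C}\ \ip{w}{G(u)}+\ip{c}{u},
\end{equation}
with a weight vector $w$ and $c\in\R^n$. We call one solution of \eqref{eq:oracle} an \emph{oracle call}. When $G$ is an indicator function this is a linear minimization, for example a shortest path or an extreme eigenvector computation, whereas \eqref{eq:theta} adds $m$ side constraints to it. As observed in \cite[Example 1]{VDJF}, a min--max subproblem can be solved through its dual. Cutting planes or multiplicative weights then give \eqref{eq:goal} in
\[
\OO\big(\min\{m\,\eps^{-2}|\ln\eps|,\ \eps^{-4}\ln m\}\big)
\]
oracle calls. Standard smoothing of the maximum takes $\OO(\eps^{-3}\ln m)$ calls and allows each objective to increase by $\eps$. These are the best bounds we are aware of.

We prove that $\OO(\eps^{-2}\ln^2m)$ oracle calls suffice (Theorem~\ref{th:main}). The precise bound is the usual one for a single objective plus an additive term that does not involve the smoothness of $H$. Up to an additive $m$, it also bounds the number of gradients of weighted sums. The additive term is optimal for large $m$ among deterministic methods that work with convex combinations of oracle answers (Theorem~\ref{th:lower}). For convex objectives we lower the number of Jacobians needed for \eqref{eq:goal} from $\OO(\eps^{-1})$ to $\OO(\eps^{-1/2})$, and replace the $\OO(\eps^{-1})$ min--max subproblems by as many oracle calls, up to a lower-order term (Theorem~\ref{th:convex}).

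The main algorithm uses log-sum-exp smoothing, known in this area as smooth Tchebycheff scalarization \cite{Lin}. Exponential weights have long been combined with linear oracles \cite{PST}; see \cite{CMJ} for a recent multiobjective use. Two features produce our bound. The smoothing parameter \emph{increases}, each increase being paid for by descent already achieved. While the parameter is small, the direction comes from a subproblem that lies between \eqref{eq:theta} and \eqref{eq:oracle}.

Section~\ref{sec:pre} fixes notation and gives three rules for choosing weights. Section~\ref{sec:prob} states the assumptions and studies the intermediate subproblem. The methods and their analysis are in Section~\ref{sec:method}, the lower bound is in Section~\ref{sec:lower}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

Let $m\ge2$ and $\J:=\{1,\dots,m\}$. We write $\preceq$ for the componentwise order, $e$ for a vector of ones, $\Lambda$ for the unit simplex of $\R^m$, and $JH$ for the Jacobian of $H$. The norm $\|\cdot\|$ is Euclidean, and $\|z\|_A^2:=\ip{Az}{z}$. From here on, $\OO(\cdot)$ hides absolute constants only. We use the minimax theorem freely, as well as the following form of Gr\"unbaum's inequality.

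\begin{lemma}[{\cite[Lemma 5.12]{LV}}]\label{le:grun}
Under a log-concave probability density, every halfspace that contains the mean has probability at least $\exp(-1)$.
\end{lemma}

Let $d\ge0$ and $\kappa>0$. A \emph{rule} works in rounds $t=1,2,\dots$. It proposes $z_t=(q_t,y_t)\in\Lambda\times\R^d$ and then receives a vector $v_t=(a_t,b_t)\in\R^m\times\R^d$ with $\|a_t\|_\infty\le\kappa$ and $\|b_t\|\le1$.

Rule (i) below is multiplicative weights \cite{FSch}. Rule (ii) mixes subgradient steps with space dilation, in the spirit of \cite{RN}. Rule (iii) is a center-of-gravity method analyzed by the change of measure used for margin bounds in \cite{McA}.

\begin{lemma}\label{le:rules}
There are deterministic rules such that, whenever some $z=(q,y)\in\Lambda\times\R^d$ satisfies
\begin{equation}\label{eq:margin}
\ip{v_t}{z-z_t}\ge1,\qquad t=1,\dots,T,
\end{equation}
we have, respectively:
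\begin{itemize}
\item[(i)] $T\le2\kappa^2\ln m$, in the case $d=0$;
\item[(ii)] $T=\OO(m^2\ln^2(2+\kappa)+\|y\|^2)$;
\item[(iii)] $T=\OO(m\ln(2+\kappa)+\|y\|^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take $q_{t,j}$ proportional to $\exp(\kappa^{-2}\sum_{s<t}a_{s,j})$. By Hoeffding's lemma,
\[
\ln\sum_jq_{t,j}\exp(\kappa^{-2}a_{t,j})\le\kappa^{-2}\big(\ip{a_t}{q_t}+\tfrac12\big).
\]
The left sides add up to at least $\kappa^{-2}\sum_t\ip{a_t}{q}-\ln m$. Hence $T\le\kappa^2\ln m+T/2$.

(ii) The rule runs in epochs $R=1,2,4,\dots$ of $14R^2$ rounds. An epoch starts from the point $(e/m,0)$ and the matrix $A=\mathrm{diag}(R^2I_m,I_d)$, and uses $\alpha:=1/(2R)$. On receiving $v_t\ne0$, put $s:=\|v_t\|_{A^{-1}}$ and $\hat v:=v_t/s$. If $s>2$, set $A^+:=A+\alpha\hat v\hat v^T$ and call the round a dilation. Otherwise set $A^+:=A$. The next point is the projection of $z_t+\frac12A^{-1}\hat v$ onto $\Lambda\times\R^d$ in the norm $\|\cdot\|_{A^+}$, and $A^+$ replaces $A$.

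It suffices to show that no epoch with $R\ge\max\{\|y\|,5m\ln(2+\kappa)\}$ is completed by round $T$. A dilation multiplies $\det A$ by $1+\alpha$. In a dilation, the first $m$ entries of $\hat v$ are at most $\kappa/2$ in absolute value, and the others form a vector of norm at most $1/2$. After $2R^2$ dilations, Hadamard's inequality would give
\[
\tfrac34R\le2R^2\ln(1+\alpha)\le m\ln(1+\kappa^2)+\tfrac14R,
\]
contrary to the choice of $R$. So the epoch has fewer than $2R^2$ dilations.

Let $E:=\|z-z_t\|_A^2$, which starts at no more than $2R^2$, and let $\xi:=\ip{\hat v}{z-z_t}\in[1/s,\sqrt E]$. Without dilation, the next value of $E$ is at most $E-\xi+\frac14\le E-\frac14$. In a dilation with $E\le4R^2$ we have $\alpha\xi\le1$, and the next value is at most
\[
E-\xi+\tfrac14+\alpha(\xi-\tfrac12)^2\le E+\tfrac12 .
\]
By induction $E\le3R^2$ throughout, and there are at most $12R^2$ rounds without dilation. Thus the epoch is not completed.

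(iii) Let $\pi$ be the product of the uniform law on $\Lambda$ and the Gaussian law $N(0,I_d/64)$. Put
\[
c_t(\zeta):=\max\{0,1-2\ip{v_t}{\zeta-z_t}\},\qquad W_t:=\int\exp(-c_1-\dots-c_t)\,d\pi,
\]
and let $z_t$ be the mean of the law proportional to $\exp(-c_1-\dots-c_{t-1})\pi$. This law is log-concave on the affine hull of $\Lambda\times\R^d$. By Lemma~\ref{le:grun} it gives the set $\{c_t\ge1\}$ probability at least $\exp(-1)$. Therefore $W_t/W_{t-1}\le1-\exp(-1)+\exp(-2)\le\exp(-1/4)$.

Let $\delta:=1/(1+4\kappa)$, and let $\pi'$ be the law of $((1-\delta)q+\delta q',\,y+y')$, where $(q',y')$ has law $\pi$. Its relative entropy with respect to $\pi$ is $(m-1)\ln(1/\delta)+32\|y\|^2$. Since $2\delta\kappa\le1/2$, \eqref{eq:margin} shows that $c_t\le2\max\{0,-\ip{b_t}{y'}\}$ at this random point. So $\int c_t\,d\pi'\le1/8$, and Jensen's inequality yields
\[
T/4\le-\ln W_T\le T/8+(m-1)\ln(1+4\kappa)+32\|y\|^2 .\qedhere
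\]
\end{proof}

Rule (ii) needs only linear algebra and convex quadratic programs, while rule (iii) needs exact means. Either may be used below. Accordingly, $Q(\kappa)$ stands for $m^2\ln^2(2+\kappa)$ or for $m\ln(2+\kappa)$.

\section{The multiobjective composite optimization problem}\label{sec:prob}

The following conditions are always in force, for every $j\in\J$:
\begin{itemize}
\item[\bf(A1)] $h_j:\R^n\to\R$ is continuously differentiable;
\item[\bf(A2)] $g_j:\R^n\to\R\cup\{+\infty\}$ is convex and lower semicontinuous;
\item[\bf(A3)] $\C=\mathrm{dom}(G)$ is nonempty and compact, with diameter at most $\Omega>0$;
\item[\bf(A4)] $g_j$ is bounded on $\C$.
\end{itemize}
Condition (A4) is weaker than the Lipschitz continuity required in \cite[Theorems 10 and 13]{AFP}. Two more conditions are used only where they are named:
\begin{itemize}
\item[\bf(A5)] every $\nabla h_j$ is Lipschitz continuous on $\R^n$ with constant $L>0$;
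\item[\bf(A6)] every $h_j$ is convex on $\R^n$.
\end{itemize}
For $x,u\in\C$, let $\ell(x,u):=G(u)-G(x)+JH(x)(u-x)$. We fix $M>0$ and define $\Delta$ by
\begin{equation}\label{eq:M}
M\ge\sup_{x,u\in\C}\|\ell(x,u)\|_\infty,\qquad \Delta:=\sup_{x\in\C}\min_{j\in\J}\big(f_j(x^0)-f_j(x)\big).
\end{equation}
We say that $\lambda\in(0,1]$ is \emph{admissible} for $\eps$ if
\begin{equation}\label{eq:adm}
F(x+\gamma(u-x))\preceq F(x)+\gamma\ell(x,u)+\tfrac14\gamma\eps e,\qquad\forall x,u\in\C,\ \forall\gamma\in[0,\lambda].
\end{equation}
Such a $\lambda$ exists because $G$ is convex and $JH$ is uniformly continuous on $\C$. Under (A5) one can take $\lambda=\min\{1,\eps/(2L\Omega^2)\}$. If the gradients are $\nu$-H\"older with constant $L_\nu$, one can take $\lambda=\min\{1,(\eps/(4L_\nu\Omega^{1+\nu}))^{1/\nu}\}$.

\subsection{The gap function and a relaxed subproblem}

A point $x\in\C$ is \emph{Pareto critical} if $\max_jf_j'(x;d)\ge0$ for all directions $d$.

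\begin{lemma}[{\cite[Lemma 5]{AFP}}]\label{le:theta}
The function $\theta$ is nonpositive and upper semicontinuous on $\C$, and its zeros are the Pareto critical points.
\end{lemma}

For $w\in\Lambda$, $\rho\in(0,1]$ and $a\in\R^m$, define
\[
\psi_{w,\rho}(a):=(1-\rho)\ip wa+\rho\max_{j\in\J}a_j=\max_{q\in\Lambda}\ip{(1-\rho)w+\rho q}{a}.
\]
Minimizing $\psi_{w,\rho}(\ell(x,\cdot))$ is problem \eqref{eq:theta} for $\rho=1$, and approaches an oracle call as $\rho\to0$. The next procedure treats this problem with a rule of Lemma~\ref{le:rules}, taking $d=0$ and $\kappa=2\rho M/\eps$.

\begin{search}
The input is $(x,w,\rho)$. For $t=1,2,\dots$:
\begin{description}
\item[Step D1.] Get $q_t$ from the rule and put $w_t:=(1-\rho)w+\rho q_t$. With one oracle call, find a minimizer $u_t$ of $\ip{w_t}{\ell(x,\cdot)}$ over $\C$.
\item[Step D2.] If $\ip{w_t}{\ell(x,u_t)}\ge-\eps$, return ``critical''.
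\item[Step D3.] If there are convex coefficients $\alpha_1,\dots,\alpha_t$ with $\psi_{w,\rho}(\sum_s\alpha_s\ell(x,u_s))\le-\eps/2$ (a linear program), return $u:=\sum_s\alpha_su_s$. Otherwise pass $v_t:=(2\rho/\eps)\ell(x,u_t)$ to the rule.
\end{description}
\end{search}

\begin{lemma}\label{le:search}
If the search returns ``critical'', then $|\theta(x)|\le\eps$. If it returns $u$, then
\begin{equation}\label{eq:dir}
\psi_{w,\rho}(\ell(x,u))\le-\eps/2 .
\end{equation}
It makes at most $1+2\kappa^2\ln m$ oracle calls with rule (i), and $\OO(Q(\kappa))$ with the other rules. If $\kappa\le1/2$, it makes exactly one call, and the test in Step D3 holds automatically.
\end{lemma}

\begin{proof}
The first claim follows from $\theta(x)\ge\ip{w_t}{\ell(x,u_t)}$. The second holds because $\ell(x,\cdot)$ is convex and $\psi_{w,\rho}$ is monotone. Suppose that $T$ rounds pass without a return. By the minimax theorem, some $q\in\Lambda$ satisfies $\ip{(1-\rho)w+\rho q}{\ell(x,u_t)}>-\eps/2$ for all $t\le T$. Since the test in Step D2 failed, $\ip{v_t}{q-q_t}>1$ for all $t\le T$, and Lemma~\ref{le:rules} applies. Finally, $\ip{v_1}{q-q_1}\le2\kappa$, so $T\ge1$ is impossible when $\kappa\le1/2$.
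\end{proof}

Let $\phi(x):=\max_j(f_j(x)-f_j(x^0))$. For $\mu>0$, put
\[
\Phi_\mu(x):=\mu\ln\sum_{j\in\J}\exp\frac{f_j(x)-f_j(x^0)}{\mu},
\]
and let $w_\mu(x)\in\Lambda$ be proportional to the terms of this sum. On $\C$ we have
\begin{equation}\label{eq:Phi}
-\Delta\le\phi\le\Phi_\mu\le\phi+\mu\ln m,\qquad\Phi_{2\mu}\le\Phi_\mu+\mu\ln m,
\end{equation}
where the last inequality is Cauchy--Schwarz. The next lemma shows that \eqref{eq:dir} permits a full admissible step, however small $\mu$ is.

\begin{lemma}\label{le:desc}
Let $\lambda$ be admissible, $0<\gamma\le\lambda$, $w=w_\mu(x)$ and $\rho=\min\{1,\gamma M/\mu\}$. If $u\in\C$ satisfies \eqref{eq:dir}, then $\Phi_\mu(x+\gamma(u-x))\le\Phi_\mu(x)-\gamma\eps/4$.
\end{lemma}

\begin{proof}
Let $\bar\ell:=\max_j\ell_j(x,u)$ and $d_j:=\bar\ell-\ell_j(x,u)\in[0,2M]$. By \eqref{eq:adm},
\[
\Phi_\mu(x+\gamma(u-x))-\Phi_\mu(x)\le\frac{\gamma\eps}4+\gamma\bar\ell+\mu\ln\sum_jw_j\exp(-\gamma d_j/\mu).
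\]
We have $\exp(-\gamma d_j/\mu)\le1-(1-\rho)\gamma d_j/\mu$. This is clear if $\rho=1$, and otherwise follows from $\exp(-s)\le1-s+s^2/2$ for $s\ge0$. Since $\ln(1+s)\le s$, the right side of the display is at most
\[
\frac{\gamma\eps}4+\gamma\bar\ell-\gamma(1-\rho)\sum_jw_jd_j=\frac{\gamma\eps}4+\gamma\psi_{w,\rho}(\ell(x,u))\le-\frac{\gamma\eps}4.\qedhere
\]
\end{proof}

\section{The weighted-sum conditional gradient method}\label{sec:method}

We may assume that $\eps\le M$, since otherwise $x^0$ satisfies \eqref{eq:goal}. Let $\lambda$ be admissible and set
\begin{equation}\label{eq:S}
S:=\frac{16M^2\ln m}{\eps^2},\qquad I:=\lceil\log_2S\rceil,\qquad i_0:=\lceil3\log_2m\rceil .
\end{equation}
The method passes through levels $i=I,I-1,\dots,0$, with parameters
\[
\mu_i:=\frac{4\lambda M^2}{2^i\eps},\qquad
\gamma_i:=\begin{cases}\lambda,&i>i_0,\\ 2^{-i}\lambda,&i\le i_0,\end{cases}\qquad
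\rho_i:=\min\Big\{1,\frac{\gamma_iM}{\mu_i}\Big\},\qquad N_i:=\frac{2^{I-i}\lambda}{\gamma_i}.
\]

\begin{algorithm}\label{alg:1}{\bf Weighted-sum CondG method}
\begin{description}
\item[Step 0.] Run the direction search on $(x^0,e/m,1)$ with rule (i). If it returns ``critical'', output $x^0$ and {\bf stop}. If it returns $u$, set $x^1:=x^0+\lambda(u-x^0)$, $k\gets1$ and $i\gets I$.
\item[Step 1.] Run the direction search on $(x^k,w_{\mu_i}(x^k),\rho_i)$ with rule (ii) or (iii).
\item[Step 2.] If it returns ``critical'', output $x^k$ and {\bf stop}.
\item[Step 3.] If it returns $u$, set $x^{k+1}:=x^k+\gamma_i(u-x^k)$.
\item[Step 4.] If $i\ge1$ and $N_i$ steps have been taken at level $i$, set $i\gets i-1$. Increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

\subsection{Convergence analysis without convexity}

\begin{theorem}\label{th:main}
All iterates of Algorithm~\ref{alg:1} satisfy $F(x^k)\preceq F(x^0)$. The algorithm stops at a point satisfying \eqref{eq:goal} after at most
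\begin{equation}\label{eq:main}
\frac{4\Delta}{\lambda\eps}+\OO\big(S\ln\min\{m,S\}\big)
\end{equation}
oracle calls and evaluations of $H$. The Jacobian of $H$ is needed at no more than $1+2S/m^3$ iterates. At each other iterate, one gradient of a weighted sum of $h_1,\dots,h_m$ suffices. In particular, under (A5) with $\lambda=\eps/(2L\Omega^2)\le1$, the bound \eqref{eq:main} is at most
\[
\frac{8L\Omega^2\Delta+\OO(M^2\ln^2m)}{\eps^2}.
\]
\end{theorem}

\begin{proof}
The parameters satisfy
\begin{equation}\label{eq:pay}
\mu_i\ln m=2^{-i}S\,\frac{\lambda\eps}4\le2^{I-i}\,\frac{\lambda\eps}4=N_i\,\frac{\gamma_i\eps}4 .
\end{equation}
We claim that $\Phi_{\mu_i}\le0$ at the first iterate of level $i$. By \eqref{eq:adm} and \eqref{eq:dir} with $\rho=1$, we have $\phi(x^1)\le-\lambda\eps/4\le-\mu_I\ln m$. So \eqref{eq:Phi} gives the claim for $i=I$. By Lemma~\ref{le:desc}, each step at level $i$ lowers $\Phi_{\mu_i}$ by at least $\gamma_i\eps/4$. If level $i\ge1$ is completed, then \eqref{eq:pay} shows that it ends with $\Phi_{\mu_i}\le-\mu_i\ln m$. As $\mu_{i-1}=2\mu_i$, \eqref{eq:Phi} gives the claim for $i-1$.

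It follows that $\phi(x^k)\le0$ for all $k$. Since $\Phi_{\mu_0}\ge-\Delta$, at most $4\Delta/(\lambda\eps)$ steps are taken at level $0$. Hence the algorithm stops, and Lemma~\ref{le:search} gives \eqref{eq:goal}.

We count the calls with Lemma~\ref{le:search}. Step 0 makes at most $1+S/2$. At level $i$,
\[
\kappa=\frac{2\rho_iM}\eps\le\frac{2\gamma_iM^2}{\mu_i\eps}=2^{i-1}\frac{\gamma_i}\lambda .
\]
For $i\le i_0$ this is $1/2$, so each search consists of one call and needs only the gradient of $\ip{w_1}{H(\cdot)}$. Level $0$ therefore costs at most $4\Delta/(\lambda\eps)+1$ calls, and each level $1\le i\le\min\{i_0,I\}$ costs at most $2^I\le2S$. A level $i>i_0$ has at most $2^{I-i}$ searches of $\OO(m^2i^2)$ calls each. Because $2^{i_0}\ge m^3$,
\[
\sum_{i>i_0}2^{I-i}\le\frac{2S}{m^3},\qquad\sum_{i>i_0}2^{I-i}m^2i^2=\OO\Big(\frac{S\ln^2m}{m}\Big)=\OO(S).
\]
The first sum bounds the number of Jacobians after Step 0, and the second completes \eqref{eq:main}. Finally, $H$ is evaluated once per search.
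\end{proof}

Restarting gives a monotone sequence with a bound on the gap at every term.

\begin{corollary}
Let $\bar x^0:=x^0$ and, for $s\ge1$, let $\bar x^s$ be the output of Algorithm~\ref{alg:1} started at $\bar x^{s-1}$ with tolerance $\eps_s:=2^{-s}M$. Then $F(\bar x^s)\preceq F(\bar x^{s-1})$, $|\theta(\bar x^s)|\le\eps_s$, and all limit points of $(\bar x^s)$ are Pareto critical. Under (A5), computing $\bar x^1,\dots,\bar x^s$ takes $\OO\big(((L\Omega^2+M)\Delta+M^2\ln^2m)\,\eps_s^{-2}\big)$ oracle calls.
\end{corollary}

\begin{proof}
The first assertions follow from Theorem~\ref{th:main} and Lemma~\ref{le:theta}. Replacing $x^0$ by $\bar x^{s-1}$ does not increase $\Delta$. With $\lambda=\min\{1,\eps_s/(2L\Omega^2)\}$ we have $1/(\lambda\eps_s)\le(2L\Omega^2+M)\eps_s^{-2}$, and it remains to sum a geometric series.
\end{proof}

\begin{remark}
For $\nu$-H\"older gradients, the first term of \eqref{eq:main} has order $\eps^{-1-1/\nu}$. This is the order of the number of min--max subproblems in \cite[Theorem 3.3]{CTY}. For $\nu<1$ the second term is of lower order.
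\end{remark}

\begin{remark}
Under (A5) the constants need not be known. If $B\ge\max\{M,L\Omega^2\}$, then $\Delta\le M+L\Omega^2/2\le2B$. A run that uses $B$ for both $M$ and $L\Omega^2$ then ends within a budget of $\OO(B^2\eps^{-2}\ln^2m)$ calls. Try $B=\eps,2\eps,4\eps,\dots$ with this budget, and accept the first output with $F(x)\preceq F(x^0)$. The answer ``critical'' is correct for any $B$, so this gives \eqref{eq:goal} in $\OO((M+L\Omega^2)^2\eps^{-2}\ln^2m)$ calls.
\end{remark}

\begin{remark}
If a weighted gradient is as expensive as a Jacobian, one may prefer $i_0=0$. With $N:=4\Delta/(\lambda\eps)$, every level then has at most $N$ steps, and the lengths of the completed levels double. So at most $3N+2$ Jacobians are used. With rule (iii), the number of calls is at most $N+\OO(S+\sum_{i\ge1}2^{I-i}mi)=N+\OO(mS)$.
\end{remark}

\subsection{Convergence analysis with convexity}

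In this subsection (A5)--(A6) hold, $K:=L\Omega^2$ and $0<\eps\le K$. We work with contractions of the feasible set, a device used in \cite{DN}. For $x\in\C$ and $\gamma\in(0,1]$, let
\[
\varphi_{x,\gamma}(u):=\max_{j\in\J}\Big(g_j(u)-g_j(x)+\frac{h_j(x+\gamma(u-x))-h_j(x)}\gamma\Big),\qquad\theta_\gamma(x):=\min_{u\in\C}\varphi_{x,\gamma}(u)\le0 .
\]
The convexity of $G$ and (A5) give
\begin{equation}\label{eq:secant}
F(x+\gamma(u-x))\preceq F(x)+\gamma\varphi_{x,\gamma}(u)e,\qquad|\theta(x)|\le|\theta_\gamma(x)|+\gamma K/2 .
\end{equation}
A \emph{$\delta$-solution for $(x,\gamma)$} is a point $u\in\C$ with $\varphi_{x,\gamma}(u)\le\min\{0,\theta_\gamma(x)+\delta\}$.

The outer loop in the next proof is that of conditional gradient sliding \cite{LZ,VDJF}. Dual cutting planes are a known way to handle a few constraints; see \cite{UKKL}. Here Lemma~\ref{le:rules} treats the weights and the proximal term together, so that their costs add.

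\begin{lemma}\label{le:slide}
Let $0<\delta\le\gamma K$, $N:=\lceil\sqrt{6\gamma K/\delta}\,\rceil$ and $\kappa:=12(M+5K)/\delta$. A $\delta$-solution for $(x,\gamma)$ can be found with $\OO(N)$ evaluations of $H$ and $JH$, and $\OO(N^2+NQ(\kappa))$ oracle calls.
\end{lemma}

\begin{proof}
Write $\varphi:=\varphi_{x,\gamma}=\max_j(g_j+\tilde h_j)$, where each $\tilde h_j$ is convex with $\tilde L$-Lipschitz gradient and $\tilde L:=\gamma L$. Let $u^\circ$ minimize $\varphi$ over $\C$.

\emph{Outer loop.} Start from $\bar u_0=p_0=x$. For $k=1,\dots,N$, put
\begin{gather*}
\alpha_k:=\frac2{k+1},\qquad\beta_k:=\frac{4\tilde L}k,\qquad\eta_k:=\frac{\tilde L\Omega^2}{kN},\qquad\xi_k:=(1-\alpha_k)\bar u_{k-1}+\alpha_kp_{k-1},\\
a^k(u):=G(u)+\tilde H(\xi_k)+J\tilde H(\xi_k)(u-\xi_k),\qquad P_k(u):=\max_ja^k_j(u)+\frac{\beta_k}2\|u-p_{k-1}\|^2 .
\end{gather*}
The inner loop will find $u_k\in\C$ and $p_k\in\R^n$ with
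\begin{equation}\label{eq:prox}
P_k(u_k)+\frac{\beta_k}2\|u-p_k\|^2\le P_k(u)+\eta_k,\qquad\forall u\in\C.
\end{equation}
Set $\bar u_k:=(1-\alpha_k)\bar u_{k-1}+\alpha_ku_k$. The function $\max_ja_j^k$ is convex, and $0\le\varphi-\max_ja^k_j\le\frac{\tilde L}2\|\cdot-\xi_k\|^2$. Since $\bar u_k-\xi_k=\alpha_k(u_k-p_{k-1})$ and $\tilde L\alpha_k\le\beta_k/2$, we get
\[
\varphi(\bar u_k)\le(1-\alpha_k)\varphi(\bar u_{k-1})+\alpha_k\Big(P_k(u_k)-\frac{\beta_k}4\|u_k-p_{k-1}\|^2\Big).
\]
Insert \eqref{eq:prox} with $u=u^\circ$, subtract $\varphi(u^\circ)$, multiply by $k(k+1)/2$ and sum. For $k\le N$ this gives
\begin{equation}\label{eq:lyap}
\frac{k(k+1)}2\big(\varphi(\bar u_k)-\varphi(u^\circ)\big)+2\tilde L\|u^\circ-p_k\|^2+\tilde L\sum_{i=1}^k\|u_i-p_{i-1}\|^2\le3\tilde L\Omega^2 .
\end{equation}
So the better of $\bar u_N$ and $x$ is a $\delta$-solution. Also, \eqref{eq:lyap} for $k-1$ gives $\|u-\xi_k\|\le3\Omega$ on $\C$, whence $\|a^k(u)-\ell(x,u)\|_\infty\le5K$. As $\eta_k\ge\gamma K/N^2\ge\delta/12$, we have $\|a^k(u)\|_\infty\le\kappa\eta_k$ on $\C$.

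\emph{Inner loop.} Fix $k$, write $p:=p_{k-1}$, and drop the index from $a,P,\beta,\eta$. Note that $\eta/\beta=\Omega^2/(4N)$. For $z=(w,y)\in\Lambda\times\R^n$, let
\[
\Lag(u,z):=\ip w{a(u)}+\beta\ip y{u-p}-\frac\beta2\|y\|^2 .
\]
Then $P(u)=\max_z\Lag(u,z)$ and
\begin{equation}\label{eq:lag}
P(u)\ge\Lag(u,z)+\frac\beta2\|u-p-y\|^2 .
\end{equation}
We run rule (ii) or (iii) in the variables $(w,3\beta\Omega y/\eta)$. In round $t$ it determines $z_t=(w_t,y_t)$. One oracle call gives a minimizer $u^t$ of $\Lag(\cdot,z_t)$ over $\C$, with value $d_t$. The rule then receives
\[
v_t:=\frac1{\nu_t}\Big(\frac{a(u^t)}\eta,\frac{b_t}{3\Omega}\Big),\qquad\text{where }b_t:=u^t-p-y_t,\quad\nu_t:=\max\Big\{1,\frac{\|b_t\|}{3\Omega}\Big\}.
\]
After $T$ rounds, let $D(z):=\min_{t\le T}\Lag(u^t,z)$, let $\hat z$ maximize $D$, and let $\bar d:=\max_{t\le T}d_t$. By the minimax theorem and the convexity of $a$, a convex quadratic program yields a convex combination $\hat u$ of $u^1,\dots,u^T$ with $P(\hat u)\le D(\hat z)$. We stop when $D(\hat z)\le\bar d+\eta$. By \eqref{eq:lag}, condition \eqref{eq:prox} then holds with $u_k:=\hat u$ and $p_k:=p+y_t$, where $d_t=\bar d$.

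\emph{Number of calls.} Let $u^*$ minimize $P$ over $\C$. The minimax theorem gives $z^*=(w^*,y^*)$ with $\Lag(\cdot,z^*)\ge P(u^*)$ on $\C$, and \eqref{eq:lag} forces $y^*=u^*-p$. In particular $D(z^*)\ge P(u^*)\ge\bar d$.

Suppose that the loop has not stopped after $T$ rounds, and let $E:=D(\hat z)-\bar d>\eta$. Since $D(z)+\frac\beta2\|y\|^2$ is concave, $E\ge D(\hat z)-D(z^*)\ge\frac\beta2\|\hat y-y^*\|^2$. Hence $z=(w,y):=z^*+(\eta/E)(\hat z-z^*)$ satisfies
\[
D(z)\ge\bar d+\eta,\qquad\|y-y^*\|^2\le2\eta/\beta=\Omega^2/(2N).
\]
The first inequality implies $\Lag(u^t,z)-\Lag(u^t,z_t)\ge\eta$ for $t\le T$, that is,
\[
\ip{a(u^t)}{w-w_t}+\beta\ip{b_t}{y-y_t}\ge\eta+\frac\beta2\|y-y_t\|^2 .
\]
The right side is at least $\nu_t\eta$. Indeed, $\|b_t\|\le\|u^t-u^*\|+\|y^*-y_t\|\le2\Omega+\|y-y_t\|$. So $\nu_t>1$ implies $\|y-y_t\|\ge\nu_t\Omega$, and we have $\beta\Omega^2/2\ge\eta$.

Thus \eqref{eq:margin} holds in the scaled variables. As $3\beta\Omega/\eta=12N/\Omega$, Lemma~\ref{le:rules} gives $T=\OO(Q(\kappa)+N+N^2\|u^*-p\|^2/\Omega^2)$, and the loop stops. By \eqref{eq:prox} and the strong convexity of $P$, we have $\|u_k-u^*\|^2\le2\eta/\beta$. So iteration $k$ makes
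\[
\OO\big(Q(\kappa)+N+N^2\|u_k-p_{k-1}\|^2/\Omega^2\big)
\]
calls. Summing over $k$ with \eqref{eq:lyap} finishes the proof.
\end{proof}

To pass from function values to the gap, we halve $\gamma$ repeatedly. Let $\delta_i:=2^{-i/2}\eps/7$ and $I':=\lceil\log_2(K/\eps)\rceil$.

\begin{algorithm}\label{alg:2}{\bf Weighted-sum CondG method for convex problems}
\begin{description}
\item[Step 0.] Let $x^1$ be a $\delta_0$-solution for $(x^0,1)$, and set $i\gets1$.
\item[Step 1.] If $i>I'$, output $x^i$ and {\bf stop}.
\item[Step 2.] With $\gamma:=2^{-i}$, compute a $\delta_i$-solution $u$ for $(x^i,\gamma)$. Put $x':=x^i+\gamma(u-x^i)$ and compute a $\delta_i$-solution $u'$ for $(x',\gamma)$.
\item[Step 3.] Set $x^{i+1}:=x^i$ if $\varphi_{x^i,\gamma}(u)\ge\varphi_{x',\gamma}(u')$, and $x^{i+1}:=x'$ otherwise. Increase $i$ by one and return to Step 1.
\end{description}
\end{algorithm}

\begin{theorem}\label{th:convex}
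Under (A5)--(A6), Algorithm~\ref{alg:2} satisfies $F(x^{i+1})\preceq F(x^i)$ for all $i$, and its output satisfies \eqref{eq:goal}. With the solver of Lemma~\ref{le:slide}, it uses $\OO(\sqrt{K/\eps})$ evaluations of $H$ and $JH$, and
\[
\OO\Big(\frac K\eps+Q\Big(\frac{M+K}\eps\Big)\sqrt{\frac K\eps}\,\Big)
\]
oracle calls.
\end{theorem}

\begin{proof}
Monotonicity follows from \eqref{eq:secant}. We show by induction that
\begin{equation}\label{eq:ind}
\theta_{2^{-i}}(x^{i+1})\ge-(\delta_0+\dots+\delta_i).
\end{equation}
For $i=0$, every $u\in\C$ satisfies $\max_j(f_j(u)-f_j(x^1))\ge\phi(u)-\phi(x^1)\ge-\delta_0$, because $\varphi_{x^0,1}=\phi$.

For $i\ge1$, write $x:=x^i$ and let $\bar u:=\frac\gamma2x+\frac{1-\gamma}2u+\frac12u'\in\C$. Then $x+2\gamma(\bar u-x)=x'+\gamma(u'-x')$. Two applications of convexity give
\begin{align*}
2\big(g_j(\bar u)-g_j(x)\big)&\le g_j(u)-g_j(x)+g_j(u')-(1-\gamma)g_j(x)-\gamma g_j(u)\\
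&\le g_j(u)-g_j(x)+g_j(u')-g_j(x').
\end{align*}
Hence $2\theta_{2\gamma}(x)\le2\varphi_{x,2\gamma}(\bar u)\le\varphi_{x,\gamma}(u)+\varphi_{x',\gamma}(u')$. The larger of the last two terms is at most $\theta_\gamma(x^{i+1})+\delta_i$, which proves \eqref{eq:ind}. Since $\sum_i\delta_i<\eps/2$ and $2^{-I'}K\le\eps$, \eqref{eq:secant} gives $|\theta(x^{I'+1})|\le\eps$.

For $i\le I'$ we have $2^i\le2K/\eps$, so $\delta_i\le2^{-i}K$. Lemma~\ref{le:slide} therefore applies with $N=\OO(2^{-i/4}\sqrt{K/\eps})$ and $\kappa=\OO(((M+K)/\eps)^{3/2})$. Summing over $i$ gives both bounds.
\end{proof}

\begin{remark}
When all objectives coincide, $|\theta|$ bounds the error in function value from above. So in high dimension the order $\sqrt{K/\eps}$ is optimal for gradients \cite{NY}, and the order $K/\eps$ is optimal for methods that output convex combinations of oracle answers \cite{Jaggi}. For each $m$ and small $\eps$, Theorem~\ref{th:convex} attains both up to absolute constants.
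\end{remark}

\section{A lower bound}\label{sec:lower}

We now show that the second term of \eqref{eq:main} is necessary. A \emph{hull method} is a deterministic algorithm that evaluates $H$ and its derivatives only in the convex hull of $x^0$ and the oracle answers received so far, and whose output lies in that hull. It may know $G$, $M$ and $L$, choose any $(w,c)$ in \eqref{eq:oracle}, and make any number of evaluations. Algorithm~\ref{alg:1} is a hull method.

Klein and Young \cite{KY} used random matrices to obtain lower bounds of order $\eps^{-2}\ln m$ for linear problems. We force the method to pay such a cost about $\ln S$ times, by linking copies of a random linear problem in a chain of the kind used in \cite{CDHS}. The first ingredient is a standard random embedding.

\begin{lemma}\label{le:signs}
Let $b,p$ be positive integers, $r:=bp$, and $m>11^pr\ln(9\sqrt b)$. There are $\sigma_1,\dots,\sigma_m\in\{-1,1\}^r$ with $\max_j\ip{\sigma_j}z\ge\|z\|_1/(4\sqrt b)$ for all $z\in\R^r$.
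\end{lemma}

\begin{proof}
Fix $z$ with $\|z\|_1=1$ and split it into $p$ pieces of length $b$. For a piece $z'$ and uniform random signs $\sigma'$, the symmetric variable $Y=\ip{\sigma'}{z'}$ satisfies $\mathbb EY^4\le3\|z'\|^4$. By the Paley--Zygmund inequality, $Y\ge\|z'\|/2\ge\|z'\|_1/(2\sqrt b)$ with probability at least $3/32>1/11$. So a random $\sigma$ satisfies $\ip\sigma z\ge1/(2\sqrt b)$ with probability at least $11^{-p}$.

The unit sphere of $\|\cdot\|_1$ has a $1/(4\sqrt b)$-net, in that norm, of at most $(9\sqrt b)^r$ points. Since $(9\sqrt b)^r\exp(-11^{-p}m)<1$, some choice of $\sigma_1,\dots,\sigma_m$ gives $\max_j\ip{\sigma_j}z\ge1/(2\sqrt b)$ on the whole net. Passing to the sphere loses at most $1/(4\sqrt b)$.
\end{proof}

\begin{theorem}\label{th:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $M/\eps\ge C_0$, $m\ge(M/\eps)^6$, and let $S$ be as in \eqref{eq:S}. For every hull method there is an instance on which it either fails to output a point satisfying \eqref{eq:goal} or makes at least $c_0S\ln S$ oracle calls. In this instance $G$ is the indicator function of a simplex, the oracle returns vertices, (A5) and \eqref{eq:M} hold, $\eps\le L\Omega^2$, and $L\Omega^2\Delta/\eps^2\le C_0S$.
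\end{theorem}

On these instances \eqref{eq:main} is $\OO(S\ln S)$, so the two bounds match. For $m=\lceil(M/\eps)^6\rceil$ both have order $M^2\eps^{-2}\ln^2m$.

\begin{proof}
\emph{The instances.} Let $b:=\lfloor(M/(800\eps))^2\rfloor$, $p:=\lfloor(\ln m)/6\rfloor$ and $r:=bp$. Then $r/S$ lies between two positive absolute constants. Lemma~\ref{le:signs} applies, because $11^pp\le\exp(3p)\le\sqrt m$ and $b\ln(9\sqrt b)<(M/\eps)^3\le\sqrt m$. Put
\[
B:=\lfloor\log_8\sqrt r\rfloor,\qquad\omega:=\frac1{24r},\qquad\tau_i:=8^i\sqrt r\,\omega\quad(i=1,\dots,B).
\]
Then $\tau_B\le1/24$, and $B\ge2$ if $C_0$ is large.

A point $x$ consists of $rB$ blocks $(x^{(k)},t_k)\in\R^r\times\R$. Let $x^0:=0$ and
\[
\C:=\Big\{x:\ x^{(k)}\succeq0\text{ and }t_k=\ip e{x^{(k)}}\text{ for all }k,\ \ \sum_kt_k\le1\Big\}.
\]
This is a simplex of diameter $\Omega=2$, and each nonzero vertex belongs to one block. Fix any deterministic oracle that returns vertices. Write $t:=\sum_kt_k$ and $Z:=\sum_kx^{(k)}-(t/r)e$.

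We use the following nondecreasing functions on $\R$, all with bounded Lipschitz derivatives:
\begin{itemize}
\item $\chi(s)$ equals $2s$ for $s\le0$, $2s-s^2$ on $[0,1]$, and $1$ for $s\ge1$.
\item $\Psi$ is a fixed function that equals $0$ on $(-\infty,1/100]$ and $1$ on $[1/48,\infty)$.
\item $R_i(0)=0$, and $R_i'$ equals $1$ on $[\omega,\tau_i]$, vanishes outside $(\omega/2,2\tau_i)$, and is affine on the two remaining intervals. Thus $0\le R_i\le2\tau_i$.
\end{itemize}
An instance is given by distinct block indices $k_1,\dots,k_B$. Set $\Gamma_0:=1$ and, for $i=1,\dots,B$,
\[
\Gamma_i(x):=\Psi\Big(\frac1r\sum_{l=1}^r\chi\Big(\frac{r\,x^{(k_i)}_l}{12\tau_i}\Big)\Big),\qquad s_i(x):=t_{k_i}+\omega\Gamma_{i-1}(x).
\]
The smooth parts of the objectives are
\[
h_j(x):=\frac M8\ip{\sigma_j}Z+\eps t-4\eps V(x),\qquad V(x):=\sum_{i=1}^BR_i(s_i(x))\le3\tau_B\le\frac18 .
\]

\emph{The constants.} The argument of $\Psi$ in $\Gamma_i$ has a gradient of norm $\OO(\sqrt r/\tau_i)=\OO(1/\omega)$, with Lipschitz constant $\OO(r/\tau_i^2)=\OO(1/\omega^2)$. So each $R_i\circ s_i$ has a gradient of norm $\OO(1)$ with Lipschitz constant $\OO(1/\omega)$. Terms whose indices have the same parity depend on disjoint blocks. Hence (A5) holds with a constant $L\ge\eps$ that is common to all instances and satisfies $L=\OO(\eps r)$.

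For a vertex $v$, we have $|\ip{\nabla h_j(x)}v|\le M/4+\OO(\eps)\le M/2$, which gives \eqref{eq:M}. The numbers $h_j(0)$ are equal and nonpositive, and $\max_jh_j\ge-\eps/2$ on $\C$. So $\Delta\le\eps/2$ and $L\Omega^2\Delta/\eps^2=\OO(r)=\OO(S)$.

\emph{Every solution uses block $k_B$.} Let $x$ satisfy \eqref{eq:goal}. Then $h_j(x)\le0$ for all $j$. Since $M/(32\sqrt b)\ge24\eps$, Lemma~\ref{le:signs} gives
\begin{equation}\label{eq:dom}
24\|Z\|_1+t\le4V(x).
\end{equation}
In particular $t\le1/2$. So adding $(e/(2r),1/2)$ to block $k_i$ of $x$ produces a point $u\in\C$ with the same $Z$. Each term of $V$ is nondecreasing in every coordinate. If $s_i(x)\in[\omega,\tau_i]$, it follows that $\ell_j(x,u)\le(\eps-4\eps)/2<-\eps$ for all $j$, contrary to \eqref{eq:goal}. Thus, for every $i$, either $s_i(x)<\omega$ or $s_i(x)>\tau_i$.

As $s_1(x)\ge\omega$, there is a largest $i$ with $s_i(x)>\tau_i$. Suppose that $i<B$. Then $s_l(x)<\omega$ for all $l>i$. This gives $\Gamma_i(x)<1$ and
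\[
V(x)\le2(\tau_1+\dots+\tau_i)+B\omega\le3\tau_i .
\]
By \eqref{eq:dom}, $t\le12\tau_i$ and $\|Z\|_1\le\tau_i/2$. Since $x_l^{(k_i)}\le t/r+Z_l$, we obtain
\[
\sum_{l=1}^r\min\Big\{x_l^{(k_i)},\frac{12\tau_i}r\Big\}\ge t_{k_i}-\|Z\|_1\ge\tau_i-\omega-\frac{\tau_i}2\ge\frac{\tau_i}4 .
\]
Because $\chi(s)\ge\min\{s,1\}$ for $s\ge0$, the argument of $\Psi$ in $\Gamma_i(x)$ is at least $1/48$. So $\Gamma_i(x)=1$, a contradiction. Hence $i=B$, and $t_{k_B}>0$.

\emph{The adversary.} Call a block untouched if the oracle has not yet returned a vertex from it. We choose the indices while the method runs, starting with $k_1:=1$. Suppose that $k_1,\dots,k_i$ are fixed and $i<B$. As soon as the oracle has returned at least $r/100$ distinct vertices from block $k_i$, we fix an untouched block as $k_{i+1}$. We continue while the method has made fewer than $(B-1)r/100$ calls. Indices that are never fixed in this way are assigned distinct blocks that remain untouched. There are enough blocks for all these choices.

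Consider a time at which exactly $k_1,\dots,k_i$ are fixed, with $i<B$. At any point of the current hull, $x^{(k_i)}$ has fewer than $r/100$ nonzero entries, and the blocks later chosen as $k_{i+1},\dots,k_B$ are zero. So $\Gamma_i,\dots,\Gamma_B$ vanish near that point, and so do the terms $R_l\circ s_l$ with $l>i$. All evaluations can therefore be answered from $k_1,\dots,k_i$, consistently with the final instance.

Fixing $k_B$ during the run takes at least $(B-1)r/100$ calls. A method that stops with fewer calls has $t_{k_B}=0$ at its output, which then violates \eqref{eq:goal}. Finally, $(B-1)r/100\ge c_0S\ln S$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The guarantee \eqref{eq:goal} of the multiobjective conditional gradient method does not require min--max subproblems. Without convexity, it costs the usual single-objective number of oracle calls plus $\OO(S\ln\min\{m,S\})$, and this extra term is optimal for hull methods when $m\ge(M/\eps)^6$. With convexity, the optimal single-objective orders for Jacobians and oracle calls are attained together, up to a lower-order term.

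Our counts do not include the arithmetic spent on the weight rules and the auxiliary linear and quadratic programs, and we have not tested the methods numerically. We have not determined the exact complexity for small $m$ in the nonconvex case, or the best lower-order term in Theorem~\ref{th:convex}.

\end{document}
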